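# A Short Convergence Proof for the Self-Adaptive Inertial Extra-Gradient Method for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Bantaojai, Pakkaranang, ur Rehman, Kumam and Kumam for their inertial subgradient extragradient method in a real Hilbert space. The hypotheses are theirs: a solution exists, and the bifunction is pseudomonotone, of Lipschitz type, sequentially weakly upper semicontinuous in its first variable, and convex and subdifferentiable in its second. As in the original proof, the auxiliary half-spaces contain the feasible set; an example shows that this cannot be dropped. The iterates converge weakly to a solution, and their projections onto the solution set converge to it in norm. Both conclusions come from one estimate, so Opial's lemma and the Cauchy argument for the projections are not needed.

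**Keywords:** pseudomonotone bifunction; equilibrium problems; subgradient extragradient method; metric projection; weak convergence

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal C\subset\mathcal H$ is nonempty, closed and convex, and $f:\mathcal H\times\mathcal H\to\mathbb R$ is a bifunction. We call $f$:

(i) *pseudomonotone* on $\mathcal C$ if
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le0,\quad\forall x,y\in\mathcal C;$$

(ii) of *Lipschitz type* on $\mathcal H$, with constants $c_1,c_2>0$, if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in\mathcal H.$$

The *equilibrium problem* [1–3] asks for
$$u^*\in\mathcal C\quad\text{with}\quad f(u^*,y)\ge0,\ \forall y\in\mathcal C.\tag{1}$$
We write $S=EP(f,\mathcal C)$ for its solution set. Variational inequalities, fixed point problems and Nash games can all be put in this form.

Tran et al. [4] carried Korpelevich's extragradient method [5] over to (1):
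$$\begin{cases}v_n=\arg\min_{y\in\mathcal C}\{\lambda f(u_n,y)+\frac12\|u_n-y\|^2\},\\ u_{n+1}=\arg\min_{y\in\mathcal C}\{\lambda f(v_n,y)+\frac12\|u_n-y\|^2\}.\end{cases}$$
The admissible stepsizes $\lambda$ depend on $c_1$ and $c_2$. Hieu et al. [6] computed the stepsize from the iterates instead, and Vinh and Muu [7] added an inertial term of summable size. Bantaojai et al. [8] combined both devices with the half-space step of Censor et al. [9]. Their main theorem [8, Theorem 1] says that, under conditions (f1)–(f4) below and with $S\neq\emptyset$, the iterates converge weakly to a solution and their projections onto $S$ converge to it in norm.

The proof in [8] first derives a descent inequality at solutions and applies a lemma of Tan and Xu [10]. A second chain of inequalities shows that weak cluster points are solutions, and Opial's lemma [11] gives weak convergence. The projections are then shown to be a Cauchy sequence, and a last argument identifies their limit. Later analyses of other inertial rules [12,13] also use two chains of inequalities and Opial's lemma. The final stages can be quoted from the theory of quasi-Fejér sequences [14], but that moves the work into the cited results.

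This article proves the same theorem with three simplifications.

1. One inequality, valid at every feasible point, gives both the descent and the fact that cluster points are solutions.
2. The inertial term is absorbed into a monotone sequence. No two-step recursion is expanded.
3. A one-line estimate shows that the projections converge in norm to *every* weak cluster point of the iterates. So there is only one such point. This replaces Opial's lemma, the Cauchy argument and the identification of the limit.

The ingredients are classical. Lemma 1 is the three-point inequality for proximal steps [15], and keeping the test point free is standard in Nemirovski's analysis of the prox-method [16]. Adding the tail of a series to obtain monotonicity is a familiar way to prove the lemma of [10]. The closest antecedent of item 3 is the theory of Edelstein's asymptotic center [17]. It contains identity (8) below and the fact that the projections of a Fejér monotone sequence converge to the center, because they form a minimizing sequence; see [18, Proposition 11.18] and [19, Fact 3.3]. We apply that idea directly at a weak cluster point, so the center never has to be constructed. Our contribution is this shorter route, together with the example in Section 5.

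Section 2 contains the hypotheses and two elementary lemmas. Section 3 states the algorithm and proves the theorem. Section 4 treats variational inequalities and fixed points. Section 5 shows why the half-spaces must contain $\mathcal C$.

## 2. Background

The *subdifferential* of $f(x,\cdot)$ at $v$ and the *normal cone* of $\mathcal C$ at $v\in\mathcal C$ are
$$\partial_2f(x,v)=\{\omega\in\mathcal H: f(x,y)-f(x,v)\ge\langle\omega,y-v\rangle,\ \forall y\in\mathcal H\},$$
$$N_{\mathcal C}(v)=\{w\in\mathcal H:\langle w,y-v\rangle\le0,\ \forall y\in\mathcal C\}.$$
For a nonempty closed convex set $D$, the *metric projection* $P_D(x)$ is the point of $D$ nearest to $x$. We use the basic facts that closed convex sets are weakly closed, that a bounded sequence has a weak cluster point, and that it converges weakly if it has only one. Cluster points are always understood as limits of subsequences.

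**Lemma 1** (cf. [15]). *Let $D\subset\mathcal H$ and $h:D\to\mathbb R$ be convex, and let $\eta\in\mathcal H$. If $x$ minimizes $\Phi=h+\|\cdot-\eta\|^2$ over $D$, then*
$$\Phi(x)+\|x-y\|^2\le\Phi(y),\quad\forall y\in D.$$

**Proof.** For $0<t<1$,
$$\Phi(x)\le\Phi((1-t)x+ty)\le(1-t)\Phi(x)+t\Phi(y)-t(1-t)\|x-y\|^2.$$
Subtract $(1-t)\Phi(x)$, divide by $t$, and let $t\to0$. $\square$

From now on $f$ satisfies the conditions of [8]:

- **(f1)** $f(x,x)=0$ for $x\in\mathcal C$, and $f$ is pseudomonotone on $\mathcal C$;
- **(f2)** $f$ is of Lipschitz type on $\mathcal H$ with constants $c_1,c_2>0$;
- **(f3)** $\limsup_n f(z_n,y)\le f(z,y)$ whenever $y,z_n\in\mathcal C$ and $z_n\rightharpoonup z$;
- **(f4)** $f(x,\cdot)$ is convex and subdifferentiable on $\mathcal H$ for every $x\in\mathcal H$.

The next lemma is Minty's well-known argument (cf. [20]). It is needed only to give $P_S$ a meaning when $S\ne\emptyset$.

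**Lemma 2.** *The set $S$ is closed and convex.*

**Proof.** Closedness follows from (f3). The set $M=\{p\in\mathcal C:f(y,p)\le0,\ \forall y\in\mathcal C\}$ is convex by (f4) and contains $S$ by (f1). For $p\in M$, $y\in\mathcal C$ and $y_t=(1-t)p+ty$ with $0<t<1$, we have
$$0=f(y_t,y_t)\le(1-t)f(y_t,p)+tf(y_t,y)\le tf(y_t,y).$$
Dividing by $t$ and letting $t\to0$ gives $f(p,y)\ge0$ by (f3). Thus $M=S$. $\square$

## 3. Convergence Analysis for the Algorithm

The method of [8] is as follows.

---

**Algorithm 1** (Self-adaptive inertial subgradient extragradient method)

**Initialization:** Take $u_{-1},u_0\in\mathcal C$, $\mu\in(0,1)$, $\lambda_0>0$, $\vartheta\in[0,1)$, and numbers $\epsilon_n\ge0$ with $\sum_n\epsilon_n<\infty$.

**Iterative steps:** For $n=0,1,\dots$, take any $\vartheta_n\in[0,\vartheta]$ with $\vartheta_n\|u_n-u_{n-1}\|\le\epsilon_n$, and put $\eta_n=u_n+\vartheta_n(u_n-u_{n-1})$.

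**Step 1:** Compute
$$v_n=\arg\min_{y\in\mathcal C}\{\lambda_nf(\eta_n,y)+\tfrac12\|\eta_n-y\|^2\},$$
and stop if $v_n=\eta_n$.

**Step 2:** Take $\omega_n\in\partial_2f(\eta_n,v_n)$ such that
$$\mathcal C\subset\mathcal H_n:=\{z\in\mathcal H:\langle\eta_n-\lambda_n\omega_n-v_n,z-v_n\rangle\le0\},\tag{2}$$
and compute
$$u_{n+1}=\arg\min_{y\in\mathcal H_n}\{\lambda_nf(v_n,y)+\tfrac12\|\eta_n-y\|^2\}.$$

**Step 3:** Put
$$d_n=f(\eta_n,u_{n+1})-f(\eta_n,v_n)-f(v_n,u_{n+1}),\qquad r_n=\|\eta_n-v_n\|^2+\|u_{n+1}-v_n\|^2.$$
Set $\lambda_{n+1}=\min\{\lambda_n,\mu r_n/(2d_n)\}$ if $d_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.

---

**Remark 1.** (i) The steps can be carried out. By (f4), $f(x,\cdot)$ is finite, convex and lower semicontinuous, hence continuous, so each subproblem has a unique minimizer. The first-order optimality condition for $v_n$ supplies $\omega_n\in\partial_2f(\eta_n,v_n)$ with $\eta_n-\lambda_n\omega_n-v_n\in N_{\mathcal C}(v_n)$, which is exactly (2).

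(ii) Inclusion (2) is used in the proof in [8], although it is not written in the algorithm there. It is explicit in [12,13], and automatic when $f(\eta_n,\cdot)$ is differentiable. For an arbitrary subgradient the theorem is false; see Example 1.

(iii) If the algorithm stops, then $v_n\in S$. Indeed, Lemma 1 with $x=\eta=v_n$, $D=\mathcal C$ and $h=2\lambda_nf(v_n,\cdot)$ gives $f(v_n,y)\ge f(v_n,v_n)=0$ for all $y\in\mathcal C$. We therefore consider infinite runs.

The stepsizes are handled as in [6,8].

**Lemma 3.** *The sequence $\{\lambda_n\}$ is nonincreasing with a limit $\lambda>0$, and $2d_n\le\mu r_n/\lambda_{n+1}$.*

**Proof.** By (f2), $d_n\le cr_n$ with $c=\max\{c_1,c_2\}$. Step 3 therefore gives $\lambda_n\ge\lambda_{n+1}\ge\min\{\lambda_0,\mu/(2c)\}$ by induction. The last claim follows from Step 3 if $d_n>0$ and is trivial otherwise. $\square$

**Lemma 4.** *For every $y\in\mathcal H_n$,*
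$$\|u_{n+1}-y\|^2+\Big(1-\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)r_n\le\|\eta_n-y\|^2+2\lambda_nf(v_n,y).\tag{3}$$

**Proof.** Since $u_{n+1}\in\mathcal H_n$ and $\omega_n\in\partial_2f(\eta_n,v_n)$,
$$\begin{aligned}r_n-\|u_{n+1}-\eta_n\|^2&=2\langle\eta_n-v_n,u_{n+1}-v_n\rangle\le2\lambda_n\langle\omega_n,u_{n+1}-v_n\rangle\\&\le2\lambda_n[f(\eta_n,u_{n+1})-f(\eta_n,v_n)].\end{aligned}\tag{4}$$
Lemma 1, with $D=\mathcal H_n$ and $h=2\lambda_nf(v_n,\cdot)$, gives
$$\|u_{n+1}-\eta_n\|^2+\|u_{n+1}-y\|^2\le\|\eta_n-y\|^2+2\lambda_n[f(v_n,y)-f(v_n,u_{n+1})].\tag{5}$$
Add (4) and (5), and use $2d_n\le\mu r_n/\lambda_{n+1}$. $\square$

**Theorem 1** ([8, Theorem 1]). *Let $f$ satisfy* (f1)–(f4), *and let $S\ne\emptyset$. Then the sequences $\{u_n\}$, $\{\eta_n\}$ and $\{v_n\}$ of Algorithm 1 converge weakly to a common point $u^*\in S$, and $P_S(u_n)\to u^*$ in norm.*

**Proof.** Put $\delta=(1-\mu)/2$. By Lemma 3, there is $N$ such that $1-\mu\lambda_n/\lambda_{n+1}\ge\delta$ for all $n\ge N$. We consider only such $n$. Let $t_n=\sum_{k\ge n}\epsilon_k$, so that $t_n\to0$ and $\|\eta_n-u_n\|\le t_n-t_{n+1}$. By (2), inequality (3) holds for all $y\in\mathcal C$.

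*Distances to solutions converge.* Let $p\in S$. Pseudomonotonicity gives $f(v_n,p)\le0$, so (3) yields
$$\delta r_n\le\|\eta_n-p\|^2-\|u_{n+1}-p\|^2.\tag{6}$$
Consequently,
$$\|u_{n+1}-p\|+t_{n+1}\le\|\eta_n-p\|+t_{n+1}\le\|u_n-p\|+t_n.$$
Thus $\|u_n-p\|+t_n$ is nonincreasing, and $\|u_n-p\|$ and $\|\eta_n-p\|$ have a common limit $\ell(p)$, with
$$\ell(p)\le\|u_n-p\|+t_n,\quad\forall p\in S,\ n\ge N.\tag{7}$$
Now (6) gives $r_n\to0$. Hence $u_n$, $\eta_n$, $v_n$ and $u_{n+1}$ stay bounded, and their mutual distances tend to $0$.

*Weak cluster points are solutions.* Let $u_{n_k}\rightharpoonup z$. Then $v_{n_k}\rightharpoonup z$, so $z\in\mathcal C$. For $y\in\mathcal C$, inequality (3) gives
$$2\lambda_nf(v_n,y)\ge\|u_{n+1}-y\|^2-\|\eta_n-y\|^2\longrightarrow0.$$
Since $\lambda_n\ge\lambda>0$, condition (f3) yields $f(z,y)\ge\limsup_kf(v_{n_k},y)\ge0$. So $z\in S$.

*The projections converge to each such $z$.* For $p\in S$, expand $\|(u_{n_k}-z)+(z-p)\|^2$ and let $k\to\infty$. The cross term tends to $0$, which leaves
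$$\ell(p)^2=\ell(z)^2+\|p-z\|^2.\tag{8}$$
Take $p=P_S(u_n)$. Then $\|u_n-p\|\le\|u_n-z\|$, so (7) and (8) give
$$\|P_S(u_n)-z\|^2\le\big(\|u_n-z\|+t_n\big)^2-\ell(z)^2\longrightarrow0.\tag{9}$$
Every weak cluster point of the bounded sequence $\{u_n\}$ therefore equals $u^*:=\lim_nP_S(u_n)\in S$. Hence $u_n\rightharpoonup u^*$, and the same holds for $\eta_n$ and $v_n$. $\square$

**Remark 2.** Lemmas 1, 3 and 4 and the proof above replace displays (6)–(42) of [8], together with the four lemmas quoted there. The optimality condition is needed only to see that Step 2 can be executed. The only property of $P_S(u_n)$ that we use is that it is a nearest point.

The argument in [8] also invokes $\sum_n\vartheta\|u_n-u_{n-1}\|<\infty$ (its display (7)), whereas the inertial rule bounds only $\vartheta_n\|u_n-u_{n-1}\|$. Our proof uses nothing about $\eta_n$ beyond $\sum_n\|\eta_n-u_n\|<\infty$.

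## 4. Applications to Solve Variational Inequality and Fixed Point Problems

We record versions of the two applications in [8]. The operators are defined on all of $\mathcal H$, because $\eta_n$ may lie outside $\mathcal C$.

For $K:\mathcal H\to\mathcal H$, put $f(x,y)=\langle K(x),y-x\rangle$. Then $S$ is the solution set $VI(K,\mathcal C)$ of the variational inequality for $K$. The only subgradient is $\omega_n=K(\eta_n)$, so (2) is automatic, and Algorithm 1 takes the form
$$v_n=P_{\mathcal C}[\eta_n-\lambda_nK(\eta_n)],\qquad u_{n+1}=P_{\mathcal H_n}[\eta_n-\lambda_nK(v_n)],\tag{10}$$
with $d_n=\langle K(\eta_n)-K(v_n),u_{n+1}-v_n\rangle$.

**Corollary 1.** *Let $K$ be $L$-Lipschitz on $\mathcal H$ with $VI(K,\mathcal C)\neq\emptyset$. Suppose that $f(x,y)=\langle K(x),y-x\rangle$ is pseudomonotone on $\mathcal C$ and satisfies* (f3). *Then the conclusions of Theorem 1 hold for* (10), *with $S=VI(K,\mathcal C)$.*

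**Proof.** Conditions (f1) and (f4) are clear. Since $f(x,z)-f(x,y)-f(y,z)=\langle K(x)-K(y),z-y\rangle$, condition (f2) holds with $c_1=c_2=L/2$. $\square$

A mapping $T:\mathcal H\to\mathcal H$ is a *$\kappa$-strict pseudo-contraction*, where $0\le\kappa<1$, if $K=I-T$ satisfies
$$\langle K(x)-K(y),x-y\rangle\ge\tfrac{1-\kappa}{2}\|K(x)-K(y)\|^2,\quad\forall x,y\in\mathcal H.$$

**Corollary 2.** *Let $T:\mathcal H\to\mathcal H$ be a $\kappa$-strict pseudo-contraction that maps $\mathcal C$ into itself, is sequentially weakly continuous on $\mathcal C$, and has a fixed point in $\mathcal C$. Then the conclusions of Theorem 1 hold for* (10), *with $K=I-T$ and $S=Fix(T)\cap\mathcal C$.*

**Proof.** The operator $K$ is monotone and Lipschitz. If $z_n\rightharpoonup z$ in $\mathcal C$, monotonicity and weak continuity give
$$\langle K(z_n),y-z_n\rangle\le\langle K(z_n),y-z\rangle+\langle K(z),z-z_n\rangle\longrightarrow\langle K(z),y-z\rangle,$$
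which is (f3). Fixed points in $\mathcal C$ belong to $VI(K,\mathcal C)$. Conversely, testing $p\in VI(K,\mathcal C)$ with $y=T(p)$ gives $K(p)=0$. Now apply Corollary 1. $\square$

## 5. An Example on the Choice of the Subgradient

Inclusion (2) cannot be removed from Theorem 1, even in the plane and without inertia.

**Example 1.** Let $\mathcal C=\mathcal H=\mathbb R^2$, let $J$ be the rotation through a right angle, and put
$$g(x)=8\max\{\|x\|-1,0\},\qquad f(x,y)=\langle Jx,y-x\rangle+g(y)-g(x).$$
Then $f$ is continuous and convex in $y$, and
$$f(x,y)+f(y,x)=0,\qquad f(x,z)-f(x,y)-f(y,z)=\langle J(x-y),z-y\rangle.$$
So (f1)–(f4) hold with $c_1=c_2=\frac12$. Since $f(0,y)=g(y)\ge0$ and $f(x,-Jx)=-\|x\|^2$, we have $S=\{0\}$.

Take $\vartheta=0$, $\mu=\lambda_0=\frac12$ and $u_{-1}=u_0=(1,0)$. Then $\eta_n=u_n$, and $d_n\le r_n/2$ forces $\lambda_n=\frac12$ for all $n$. We choose subgradients, ignoring (2), so that $1\le\|u_n\|\le4$ for all $n$.

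Suppose these bounds hold for $u_n$. Put $w=u_n-\frac12Ju_n$ and $s=\|w\|=\frac{\sqrt5}{2}\|u_n\|$, so that $1<s<5$. The point $v_n$ minimizes $\frac12g(y)+\frac12\|y-w\|^2$. At a unit vector $e$ we have $\partial g(e)=\{\tau e:0\le\tau\le8\}$, and therefore $v_n=w/s$. This vector is not parallel to $u_n$, so the algorithm does not stop.

Choose $\omega_n=Ju_n+8v_n\in\partial_2f(u_n,v_n)$. Then $\eta_n-\lambda_n\omega_n-v_n=(s-5)v_n$, so
$$\mathcal H_n=\{z:\langle v_n,z\rangle\ge1\}.$$
In particular, $\|u_{n+1}\|\ge1$. Lemmas 3 and 4 do not use (2), so we may take $y=v_n$ in (3). This gives
$$3\|u_{n+1}-v_n\|^2\le\|u_n-v_n\|^2\le25,$$
and hence $\|u_{n+1}\|\le1+5/\sqrt3<4$. By induction, the iterates stay at distance at least $1$ from the only solution.
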